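# Optimal Holding and Incident Recovery for Metro Lines That Board Every Passenger

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the metro line model of Farhi, Nguyen Van Phu, Haj-Salem and Lebacque, which has constant arrival rates and unlimited train capacity. We require that boarding is never cut short, so the only control is to hold trains. We show that holding restores regular traffic from every initial state if and only if the total boarding load is less than the number of trains. No time margin is needed. Below this load, we determine the least permanent delay caused by stopping a train for a known time $T$. It is $T/U+O(\log T)$, where $U$ is a ballot probability defined by the positions of the trains. If the line was on a timetable whose dwell times are all boarding times, the least delay is exactly $T/U$, and holding each train once attains it. When the duration is unknown, we find the best delay factor for long incidents and a rule for parking the trains that attains it. We also locate the demand at which the line without holding can collapse. With identical, evenly spaced platforms, holding multiplies this critical demand by at least the number of trains.

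**Keywords.** Traffic control, train holding, railway traffic, max-plus algebra, random walks.

## I. INTRODUCTION

A late train finds more passengers at the next platform, dwells longer and becomes later still. Farhi et al. (2016) [1] added this effect to a max-plus model of a metro line with block signalling, through a lower bound on the dwell times. They observed that the resulting dynamics are not monotone and are unstable in general. They obtained stable dynamics by replacing the bound with one that decreases when the gap between trains increases. A late train may then leave before its passengers have boarded.

The instability goes back to Newell and Potts (1964) [2]. Van Breusegem et al. (1991) [3] treated it on metro lines by linear feedback. Newell (1977) [4] showed that schedule slack absorbs only delays below a threshold. Daganzo (2009) [5] and Xuan et al. (2011) [6] developed linear holding laws, which need slack to keep the holding times nonnegative. Bartholdi and Eisenstein (2012) [7] proved that headways equalize under a holding rule for vehicles with a common speed. Eberlein et al. (2001) [8] and Puong and Wilson (2008) [9] computed holding times by numerical optimization. Seo et al. (2017) [10] derived the steady states of a homogeneous line with boarding.

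The closest work on the model of [1] is by Schanzenbächer et al. (2018) [11]. They compensate longer dwell times with running time margins, and prove stability for disturbances that these margins cover. Recently, Zhen et al. (2026) [12] characterized the stable linear holding laws on homogeneous loops. Shen et al. (2026) [13] proved finite-horizon probabilistic stability of a nonnegative holding law on a corridor, under a condition on the slack.

The question of this article is the following. Suppose that the boarding constraint of [1] is kept, that there is no margin, and that disturbances can be arbitrarily large. Can the line recover by waiting alone, and what is the least delay that it must keep? To our knowledge, neither the exact condition for recovery nor its cost has been determined.

Our answer rests on one observation. The boarding constraint bounds an arrival time from above by a convex combination of two departure times. It is therefore monotone when it is read backward. Delays become submartingales along a random walk on the departures, and the survival probability of this walk is itself an admissible pattern of delays. Markov chain interpretations appear in [1] and [5] for the controlled dynamics, read forward. Here the chain comes from the unmodified constraint. Ballot identities [14], load conditions and workload functions [15] are classical tools that we borrow from queueing theory.

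Section II recalls the model. Section III gives the collapse threshold without holding. Section IV shows when holding stabilizes the line. Section V solves the recovery problems and gives examples. The proof for Section III is in the Appendix.

## II. A short review on the train dynamics

### A. The constraints

As in [1], the line is a loop of $n$ segments carrying $m$ trains, with $0<m<n$. Segment $j$ ends at node $j$, and indices are taken modulo $n$.

| Notation | Meaning |
|---|---|
| $b_j\in\{0,1\}$ | initial number of trains on segment $j$; $\bar b_j=1-b_j$ |
| $r_j>0$ | running time; $R=\sum_j r_j$ |
| $\underline w_j,\underline s_j\ge0$ | minimum dwell and safety times; $S=\sum_j\underline s_j$ |
| $d_j^k$ | time of the $k$th departure from node $j$ |
| $a_j^k=d_{j-1}^{k-b_j}+r_j$ | time of the $k$th arrival |
| $w_j^k=d_j^k-a_j^k$ | dwell time |
| $g_j^k=a_j^k-d_j^{k-1}$ | safe separation time |
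| $h_j^k=g_j^k+w_j^k$ | headway |
| $x_j=\lambda_j/\alpha_j\ge 0$ | passenger arrival rate over upload rate, zero away from platforms |

**Definition 2.1.** A schedule $(d_j^k)_{k\ge0}$ is *admissible* if, for all $j$ and all $k\ge1$,
$$d_j^k\ge d_{j-1}^{k-b_j}+r_j+\underline w_j,\tag{1}$$
$$d_j^k\ge d_{j+1}^{k-\bar b_{j+1}}+\underline s_{j+1},\tag{2}$$
$$w_j^k\ge x_jg_j^k.\tag{3}$$
A *timetable* of headway $h$ is an admissible schedule of the form $y_j^k=y_j+kh$.

The *uncontrolled dynamics* of [1, Section IV] start from any $d^0\in\mathbb R^n$ and make each departure as early as (1)–(3) allow. Any later departure is a hold. Holds are allowed at every node. Passengers who arrive during a hold at a platform board the held train, and train capacity is unlimited.

We put
$$\beta_j=\frac{x_j}{1+x_j},\qquad \Lambda=\sum_j\beta_j,$$
and call $\Lambda$ the *boarding load*. Constraint (3) is equivalent to $w_j^k\ge\beta_jh_j^k$, and hence to
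$$d_{j-1}^{k-b_j}+r_j\le(1-\beta_j)\,d_j^k+\beta_j\,d_j^{k-1}.\tag{4}$$

### B. Three consequences

For $k\ge2$, constraint (2) gives $g_j^k\ge r_j+\underline s_j$. Therefore
$$h_j^k\ge\underline h_j:=r_j+\underline s_j+\max\{\underline w_j,\ x_j(r_j+\underline s_j)\}>0\qquad(k\ge2).\tag{5}$$
By (5) and (1), $d_j^{k+1}\ge d_j^{k+b_j}\ge d_{j-1}^k$ for $k\ge1$. It follows that
$$d_l^{k+n}\ge d_j^k\qquad\text{for all }j,l\text{ and }k\ge1.\tag{6}$$
Applying (2) once around the loop gives
$$d_j^{k+n-m}\ge d_j^k+S\qquad(k\ge1).\tag{7}$$

## III. Traffic collapse without holding

We first determine how much demand the uncontrolled line can carry. Let $q=n-m$. Let $K$ be the $n\times n$ matrix with $K_{jl}=x_j$ if $l\in\{j-1,\dots,j-q\}$, and $K_{jl}=0$ otherwise. Let $\varrho$ be its spectral radius.

**Theorem 3.1.** *Consider the uncontrolled dynamics.*

1. *If $\varrho<1$, there is a constant $H$ such that $\limsup_k h_j^k\le H$ for every $j$ and every $d^0$.*
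2. *If $\varrho>1$, fix any $d^0$ and any one departure. If this departure is postponed long enough, then $d_j^k$ grows at least exponentially in $k$.*

The proof is in the Appendix. The matrix $K$ describes a single platoon. Its leader finds at node $j$ the passengers who arrived during its $q$ previous stops. The theorem says that no other arrangement of the trains collapses at a lower demand. It makes no claim when $\varrho=1$.

## IV. Stabilization by holding

### A. The ballot probabilities

Let $\xi_l$, $l\in\mathbb Z$, be independent Bernoulli variables of means $\beta_l$. The sequences $b_l$ and $\beta_l$ are periodic, but the $\xi_l$ are drawn afresh on every lap. Starting from the departure $(j,k)$, define the walk
$$X_p=(j+p,\ k+Z_p),\qquad Z_p=\sum_{l=j+1}^{j+p}(b_l-\xi_l).$$
Its transition probabilities are the coefficients in (4). Let $\zeta$ be the first $p\ge0$ with $k+Z_p=0$, and put
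$$u_j^k=\mathbb P_{(j,k)}(\zeta=\infty).$$
Then $u_j^0=0$, and $u_j^k$ is nondecreasing in $k$. The *ballot probability* of the train on segment $j$ is
$$U_j=u_j^1=\mathbb P\Big(\sum_{l=j+1}^{j+p}\xi_l\le\sum_{l=j+1}^{j+p}b_l\ \text{ for all }p\ge1\Big).\tag{8}$$
In words, we go forward from this train and mark each node $l$ with probability $\beta_l$. Then $U_j$ is the probability that the marks never outnumber the trains that we meet.

Below, $c$ denotes a constant whose value may change from line to line.

**Theorem 4.1.** *Assume $\Lambda<m$.*

1. *We have $u_j^k>0$ for $k\ge1$. There is $\eta\in(0,1)$ such that $1-u_j^k\le c\eta^k$ and $\mathbb P_{(j,k)}(p<\zeta<\infty)\le c\eta^p$.*
2. *If $d$ is admissible and $C\ge0$, then $d+Cu$ is admissible.*
3. *We have $\sum_j b_j(1-\beta_j)U_j=m-\Lambda$.*

*Proof.* The function $F(z)=z^{-m}\prod_{l=1}^n(1-\beta_l+\beta_lz)$ has $F(1)=1$ and $F'(1)=\Lambda-m<0$. Fix $z>1$ with $F(z)<1$. Markov's inequality gives
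$$\mathbb P(k+Z_p\le0)\le z^{-k}\,\mathbb E z^{-Z_p}\le z^{n-k}F(z)^{\lfloor p/n\rfloor}.$$
Summing over $p$ gives both estimates of part 1. Since $\beta_l<1$, the $\xi_l$ vanish during any fixed number of laps with positive probability. The walk can thus climb to a level where $u>0$, which proves positivity.

Conditioning on the first step gives, for $k\ge1$,
$$(1-\beta_j)u_j^k+\beta_ju_j^{k-1}-u_{j-1}^{k-b_j}=\begin{cases}(1-\beta_j)U_j&\text{if }k=b_j=1,\\0&\text{otherwise.}\end{cases}\tag{9}$$
Hence adding $Cu$ preserves (4). By (9) and monotonicity,
$$u_j^{k-1}\le u_{j-1}^{k-b_j}\le u_j^k.\tag{10}$$
The right inequality shows that (1) is preserved, and the left one shows that (2) is preserved.

Finally, sum (9) over all $j$ and $1\le k\le p$. The left side telescopes to $\sum_jb_ju_{j-1}^p-\sum_j\beta_ju_j^p$, which tends to $m-\Lambda$. ∎

Part 1 also shows that $U_j$ can be computed by iterating the walk for $p$ steps, with an error of order $\eta^p$.

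### B. The capacity of the line

When $\Lambda<m$, define
$$h^*=\max\left\{\max_{J\subseteq\{1,\dots,n\}}\frac{R+\sum_{j\notin J}\underline w_j}{m-\sum_{j\in J}\beta_j},\quad\max_j\underline h_j,\quad\frac{S}{n-m}\right\}.\tag{11}$$
The three terms correspond to the free flow, maximum frequency and congestion phases. At zero demand, (11) is the formula of [1]. Related stationary formulas appear in [10] and [11]. The main point of the next theorem is part 3: this headway can be reached from every state.

**Theorem 4.2.**

1. *If $\Lambda\ge m$, every admissible schedule has $d_j^k/k\to\infty$.*
2. *If $\Lambda<m$, every admissible schedule has $\liminf_kd_j^k/k\ge h^*$, and a timetable of headway $h^*$ exists.*
3. *Let $\Lambda<m$ and let $d^0$ be arbitrary. Shift a timetable $y$ of headway $h^*$ so that $y^0\le d^0$. For every sufficiently large $C$, the schedule*
$$d_j^k=y_j^k+Cu_j^k\qquad(k\ge1)\tag{12}$$
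*is an admissible continuation of $d^0$. It converges exponentially to the timetable $y+C$.*

*Proof.* By (6), the number $a=\liminf_kd_j^k/k$ does not depend on $j$. By (5) and (7), it is at least $\max_j\underline h_j$ and at least $S/(n-m)$.

Fix $J$. Sum $w_j^k\ge\beta_jh_j^k$ for $j\in J$, and $w_j^k\ge\underline w_j$ for $j\notin J$, over $1\le k\le p$. We obtain
$$\sum_jb_j(d_{j-1}^p-d_{j-1}^0)\ge p\Big(R+\sum_{j\notin J}\underline w_j\Big)+\sum_{j\in J}\beta_j(d_j^p-d_j^0).$$
Use $d_1^{p-n}\le d_j^p\le d_1^{p+n}$, divide by $p$ and take lower limits. If $a$ is finite, this gives
$$\Big(m-\sum_{j\in J}\beta_j\Big)a\ge R+\sum_{j\notin J}\underline w_j>0.$$
This proves part 1 and the lower bound in part 2.

Next put $t_j=r_j+\max\{\underline w_j,\beta_jh^*\}$. The three terms of (11) give, in order,
$$\sum_jt_j\le mh^*,\qquad t_j\le h^*-\underline s_j,\qquad mh^*\le\sum_j(h^*-\underline s_j).$$
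We can therefore choose travel times $\theta_j\in[t_j,h^*-\underline s_j]$ with sum $mh^*$. The relations $y_j-y_{j-1}=\theta_j-b_jh^*$ are consistent around the loop. They define a timetable, because $\theta_j\ge t_j$ gives (1) and (3), and $\theta_j\le h^*-\underline s_j$ gives (2).

For part 3, the schedule $y+Cu$ is admissible by Theorem 4.1. Replacing $y^0$ by $d^0$ affects only constraints with $k=1$. Constraint (4) with $b_j=0$ is relaxed, since $d_j^0\ge y_j^0$. Every other affected constraint is a lower bound on some $d_j^1$ that does not depend on $C$. It holds for large $C$ because $u_j^1>0$. The convergence follows from Theorem 4.1. ∎

We call the line *boarding-limited* if $\Lambda<m$ and $h^*=R/(m-\Lambda)$. The travel times of a timetable of headway $h^*$ satisfy $\theta_j\ge r_j+\beta_jh^*$ and sum to $mh^*$. On a boarding-limited line these inequalities are equalities, so every dwell time is exactly the boarding time.

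### C. The gain from holding

Suppose that every $p$th node is a platform, with $N=n/p>m$ platforms and the same value $x$ at each of them. On the platforms, $K$ has constant row sums, so
$$\varrho=x\lfloor q/p\rfloor=x\,(N-\lceil m/p\rceil).$$
The critical values of $x$ are
$$\frac1{N-\lceil m/p\rceil}\ \text{ without holding},\qquad\frac m{N-m}\ \text{ with holding}.$$
Their ratio is at least $m$, and equals $m$ when $p=1$. If $N\le m$, then $\Lambda<m$ for every $x$.

On an arbitrary line with all $x_j\le1$, we have $\beta_j\le1/2$. Every column sum of $K$ is then at least $\Lambda-m/2$, and so is $\varrho$. Holding thus stabilizes such a line whenever $\varrho<m/2$, while the uncontrolled line can collapse as soon as $\varrho>1$.

## V. Optimal recovery from incidents

Throughout this section, $\Lambda<m$ and $y$ is a timetable of headway $h^*$. The *permanent delay* of a schedule $d$ is
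$$L(d)=\limsup_{k\to\infty}\ \max_j\,(d_j^k-y_j^k)^+.$$

### A. Incidents of known duration

An incident imposes
$$d_j^1\ge y_j^1+T_j\qquad\text{for every }j\text{ with }b_j=1,\tag{13}$$
where the $T_j\ge0$ are known before any train makes its next departure. This covers both a single stopped train and a stoppage of the whole line. Put
$$C=\max_{j:\,b_j=1}T_j/U_j.$$
Let $L^*$ be the infimum of $L(d)$ over the admissible continuations of $d^0$ that satisfy (13).

**Theorem 5.1.**

1. *If the line is boarding-limited and $d^0=y^0$, then $L^*=C$, and $y+Cu$ is optimal. In this schedule, the first departure of the train on segment $j$ is postponed by $CU_j$. All other departures follow the uncontrolled dynamics.*
2. *In every traffic phase and for every $d^0$,*
$$C-c\log(2+C)\le L^*\le C+c,$$
*where $c$ depends on the line, on $y$ and on $d^0$, but not on the $T_j$.*

*Proof.* Let $d$ be an admissible continuation satisfying (13), with $L=L(d)<\infty$. Put $\Delta=d-y$, which is bounded above.

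*Part 1.* The timetable satisfies (4) with equality, so
$$\Delta_{j-1}^{k-b_j}\le(1-\beta_j)\Delta_j^k+\beta_j\Delta_j^{k-1}.\tag{14}$$
Iterating gives $\Delta_j^k\le\mathbb E_{(j,k)}\Delta(X_{p\wedge\zeta})$. On $\{\zeta<\infty\}$ we have $\Delta(X_\zeta)=0$. On $\{\zeta=\infty\}$, the law of large numbers gives $Z_p\to\infty$, so $\limsup_p\Delta(X_p)\le L$. The reverse Fatou lemma yields
$$\Delta_j^k\le Lu_j^k.$$
Thus $T_j\le LU_j$ for every train, and $L\ge C$.

Conversely, $y+Cu$ is admissible, satisfies (13) and has permanent delay $C$. By (9), it satisfies (4) with equality except at the first departure of each train. Every other departure is therefore as early as possible.

*Part 2, upper bound.* Choose $c_1\ge0$ with $y^0-c_1\le d^0$, and apply (12) to $y-c_1$. Take the coefficient of $u$ to be the larger of $\max_{j:b_j=1}(T_j+c_1)/U_j$ and the threshold in Theorem 4.2. Then (13) holds and the permanent delay is at most $C+c$.

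*Part 2, lower bound.* We first show that
$$\Delta_j^k\le L+c\qquad\text{for all }j,k.\tag{15}$$
There are three cases, according to the term that attains (11).

- *The first term, with a set $J$.* The travel times of $y$ sum to $mh^*$. This forces equality for $y$ in (4) when $j\in J$, and in (1) when $j\notin J$. Hence (14) holds with $\beta_j$ replaced by $0$ outside $J$. The argument of part 1 for this modified walk gives $\Delta_j^k\le\max\{L,\max_l\Delta_l^0\}$.
- *The second term, at a node $l$.* By (5), $\Delta_l^k$ is nondecreasing for $k\ge1$, so it is at most $L$. Then (6) gives (15).
- *The third term.* By (7), $\Delta_j^{k+n-m}\ge\Delta_j^k$ for $k\ge1$, so $\Delta_j^k\le L$.

Let $\sigma$ be the largest slack of $y$ in (4). Then (14) holds for the original $\beta_j$ after adding $\sigma$ to its right side. Iterate it for $p$ steps, and use (15) and Theorem 4.1:
$$T_j\le\sigma p+\mathbb E_{(j,1)}\Delta(X_{p\wedge\zeta})\le\sigma p+c+L\,(U_j+c\eta^p).$$
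We may assume $L\le C$. Choose $j$ attaining $C$, and $p=\lceil\log(2+C)/\log(1/\eta)\rceil$. Then $L\eta^p\le1$, and division by $U_j$ finishes the proof. ∎

Thus, on a boarding-limited line, the unstable dynamics carry out the optimal recovery by themselves, once each train has been held for the right time.

### B. Incidents of unknown duration

We now need ballot probabilities for other positions of the trains. A *state* is a vector $\kappa$ of nonnegative integers such that
$$b_j(\kappa):=b_j+\kappa_{j-1}-\kappa_j\in\{0,1\}\quad\text{for all }j.$$
Here $\kappa_j$ counts the departures made from node $j$. By (1) and (2), the departures made before any given time form a state. The componentwise minimum of two states is a state.

Renumbering the departure $(j,k)$ as $(j,k-\kappa_j)$ turns the remaining constraints into (1)–(3) with $b(\kappa)$ in place of $b$. All the results above therefore apply from $\kappa$. In the original numbering, the survival probability $u(\kappa)$ is that of the same walk $X$, killed on $\{(j,k):k\le\kappa_j\}$. In particular,
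$$\kappa\le\kappa'\ \Longrightarrow\ u(\kappa')\le u(\kappa).\tag{16}$$
The constraints on completed departures involve only completed departures. Hence adding $Cu(\kappa)$ to an admissible schedule preserves admissibility. Put
$$U_j(\kappa)=u(\kappa)_j^{\kappa_j+1},\qquad\gamma(\kappa)=\min_{j:\,b_j(\kappa)=1}U_j(\kappa).$$

Call a train *critical* if it attains this minimum. If segments $j$ and $j+1$ are both occupied, (10) gives $U_{j+1}(\kappa)\le U_j(\kappa)$. So some critical train always has a free segment ahead.

Now let $d^0=y^0$, and let the train on segment $j_0$ be stopped until $\tau_T=y_{j_0}^1+T$. The controller learns $T$ only at time $\tau_T$. A *policy* assigns to each $T\ge0$ an admissible continuation $d(T)$ with $d_{j_0}^1(T)\ge\tau_T$. For $T<T'$, the schedules $d(T)$ and $d(T')$ must make the same departures, at the same times, before $\tau_T$. There are finitely many states with $\kappa_{j_0}=0$, so we can define
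$$\gamma^*=\max\{\gamma(\kappa):\kappa_{j_0}=0\}.$$

**Theorem 5.2.**

1. *Every policy satisfies $\liminf_{T\to\infty}L(d(T))/T\ge1/\gamma^*$. Parking the trains in a maximizing state until the incident ends achieves $L(d(T))\le T/\gamma^*+c$.*
2. *A maximizing state is found as follows. Start from $\kappa=0$. While the stopped train is not critical, advance by one segment a critical train that has a free segment ahead. Keep the best state visited.*

*Proof.* For a given policy, let $\kappa(T)$ be the state of $d(T)$ just before $\tau_T$. It is nondecreasing in $T$ and has $\kappa_{j_0}(T)=0$. For large $T$ it is therefore a fixed state $\kappa$, reached at fixed departure times. The next departure of every train is no earlier than $\tau_T$. Theorem 5.1, applied from $\kappa$, gives
$$L(d(T))\ge T/\gamma(\kappa)-O(\log T).$$
This proves the lower bound.

Let $\kappa^*$ be a maximizing state. Until the incident ends, make the departures in $\kappa^*$ at their timetable times, and no others. At time $\tau_T$, the state $\kappa$ is the minimum of $\kappa^*$ and the state of $y$. Continue with $y+Cu(\kappa)$, where
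$$C=\max_{j:\,b_j(\kappa)=1}\frac{(\tau_T-y_j^{\kappa_j+1})^+}{U_j(\kappa)}.$$
No remaining departure precedes $\tau_T$, so this is a policy. For large $T$ we have $\kappa=\kappa^*$, and $C\le T/\gamma^*+c$ follows.

For part 2, suppose that the current state satisfies $\kappa\le\kappa^*$ and $\gamma(\kappa)<\gamma^*$. Let a critical train be on segment $j$. If $\kappa_j=\kappa_j^*$, then $b_j(\kappa^*)\ge b_j(\kappa)=1$, and (16) gives
$$\gamma^*\le U_j(\kappa^*)\le U_j(\kappa)<\gamma^*,$$
a contradiction. Hence $\kappa_j<\kappa_j^*$ for every critical train. The stopped train is thus not critical, and the next state is still at most $\kappa^*$. This can happen only finitely often, so the procedure visits a state of value $\gamma^*$. ∎

The next result shows how much the positions of the trains matter.

**Theorem 5.3.** *Some state satisfies $1/\gamma(\kappa)\le m/(m-\Lambda)$. On the other hand, if segments $j+1,\dots,j+p$ ahead of a train are empty in a state $\kappa$, then*
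$$1/U_j(\kappa)\ge\prod_{l=j+1}^{j+p}(1+x_l).$$

*Proof.* The second assertion follows from (8), since survival requires $\xi_{j+1}=\dots=\xi_{j+p}=0$.

For the first, let $\bar\gamma$ be the largest of the finitely many values of $\gamma$. With no train stopped, keep advancing a critical train that has a free segment ahead. Since trains cannot overtake, every train eventually moves. When a train advances from segment $j-1$ to segment $j$ in a state $\kappa$, equation (9) gives
$$(1-\beta_j)\,u(\kappa)_j^{\kappa_j+1}=U_{j-1}(\kappa)=\gamma(\kappa)\le\bar\gamma.$$
By (16), $(1-\beta_j)U_j\le\bar\gamma$ for as long as that train stays on segment $j$. Once all trains have moved, part 3 of Theorem 4.1 gives $m-\Lambda\le m\bar\gamma$. ∎

### C. Real-time control

The corrections can be added to one another, which gives a feedback rule. Trains follow a plan, initially $y$. Suppose that, in a state $\kappa$, the next departure of the train on segment $j$ must be postponed by $\varepsilon$. The rule is
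$$\text{plan}\ \leftarrow\ \text{plan}+\frac{\varepsilon}{U_j(\kappa)}\,u(\kappa).\tag{17}$$

**Theorem 5.4.** *Suppose that, for each $k$, the departures of index $k$ suffer finitely many such disturbances, of total size at most $E$. Under (17), the schedule is admissible and*
$$h^*\le h_j^k\le h^*+cE\qquad\text{for all }j\text{ and }k\ge1.$$
*The bound $E$ is arbitrary, and $c$ depends only on the line.*

*Proof.* Each update preserves admissibility and leaves completed departures unchanged. Consider a disturbance at a departure of index $k'$. Its state satisfies $|\kappa_l-k'|\le n$ for all $l$. By Theorem 4.1, the increment $u(\kappa)_l^k-u(\kappa)_l^{k-1}$ lies in $[0,c\eta^{k-k'}]$, and it vanishes for $k\le k'-n$. The constants, and a positive lower bound on the $U_j(\kappa)$, are uniform because there are finitely many vectors $b(\kappa)$. Summing over $k'<k+n$ gives the result. ∎

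### D. Numerical examples

*A regular line.* Take $n=90$, a platform at every fifth node, $m=9$ and $r_j=13$ s. As in [1], take a minimum platform dwell time of 20 s, a safety time of 30 s, and $\alpha=30$ passengers/s. The critical arrival rate per platform is $1.875$ passengers/s without holding and $30$ passengers/s with holding. A real line would reach the capacity of its trains well before the second value.

For $\lambda=6$ passengers/s, we have $\varrho=3.2$ and $\Lambda=3$. The line is boarding-limited, with $h^*=195$ s. When the trains are at every second platform, symmetry and Theorem 4.1 give $U_j=0.8$. A 10 minute incident then costs exactly 12.5 minutes, and it is optimal to hold every train for 10 minutes. If the trains are instead on consecutive segments, a long incident at the leader is amplified by a factor of at least $1.2^{16}>18$.

*The value of knowing the duration.* Take $n=3$, $b=(1,1,0)$, $x_j=1$, $r_j=\underline s_j=30$ s and $\underline w_j=20$ s. The line is boarding-limited, with $h^*=180$ s. Give the departures $(2,1),(1,1),(3,1),(2,2),\dots$ the ranks $1,2,3,4,\dots$. The walk changes the rank by $+2$ or $-1$ with equal probabilities. Its survival probability from rank $p$ is $1-\varphi^{-p}$, where $\varphi$ is the golden ratio. Hence $U_1=\varphi^{-1}$ and $U_2=\varphi^{-2}$.

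If the rear train is stopped for a known time $T$, it is optimal to hold the front train for $T/\varphi$. The permanent delay is then $\varphi T\approx1.62\,T$. If $T$ is unknown, both available states have $\gamma=\varphi^{-2}$, and the best factor is $\varphi^2\approx2.62$.

## VI. CONCLUSIONS

In the model of [1], stability does not require shortening the boarding times. Holding restores the least possible headway from every state whenever $\Lambda<m$, and no admissible schedule has a finite average headway otherwise. The ballot probabilities of the trains give the cost of an incident, the holding times, and the best positions in which to wait.

We have not decided the case $\varrho=1$ of Theorem 3.1, nor whether the logarithm in Theorem 5.1 is needed. Our criterion is the permanent delay, and minimizing passenger waiting time may lead to other holds. Finite train capacity and lines with junctions are natural extensions.

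## APPENDIX: Proof of Theorem 3.1

### A. The case $\varrho<1$

We consider only times after all departures of index at most $2$. Call node $j$ *empty* during $(d_j^{k-1},a_j^k)$, and *boarding* during $(a_j^k,a_j^k+x_jg_j^k)$. Let $Q_j$ be the continuous function of time that vanishes at the departures from $j$, and has slope $x_j$ while $j$ is empty, $-1$ while it is boarding, and $0$ otherwise. Put
$$v^{\top}=\mathbf 1^{\top}(I-K)^{-1},\qquad V=\sum_jv_jQ_j\ge0.$$
Then $v_l\ge1$ and $v_l-\sum_jv_jK_{jl}=1$.

Let $c_0=\max_j\max\{r_j+\underline w_j,\underline s_j\}$. Call a time $\tau$ *quiet* if no departure lies in $[\tau-c_0,\tau]$. At a quiet time, the trains stand at $m$ distinct nodes, so exactly $q$ nodes are empty.

Consider then a train at a node $l$ such that $l+1$ is empty. The preceding train has already left $l+1$, so the lower bounds (1) and (2) on its departure are both less than $\tau$. Since it has not left, node $l$ is boarding. Every empty node lies at most $q$ nodes downstream of such a node $l$. At quiet times, therefore,
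$$V'\le\sum_{l\text{ boarding}}\Big(\sum_jv_jK_{jl}-v_l\Big)\le-1.$$
At other times, $V'\le\sum_jv_jx_j$.

Put $V_k=V(d_1^k)$ and $\ell_k=d_1^{k+2n}-d_1^k$. By (6), the interval $[d_1^k,d_1^{k+2n}]$ contains a bounded number of departures. Its non-quiet part has bounded length, so for large $k$
$$V_{k+2n}\le V_k-\ell_k+c,\tag{18}$$
where $c$ does not depend on $d^0$.

By (6) again, every node $j$ has a departure in this interval, at which $Q_j=0$. Hence $Q_j(d_1^k)\le\ell_k$, and $V_k\le|v|\,\ell_k$ with $|v|=\sum_jv_j$. Inequality (18) gives
$$V_{k+2n}\le(1-1/|v|)V_k+c.$$
So $\limsup V_k\le c|v|$, and (18) then gives $\limsup\ell_k\le c(|v|+1)$. Finally, (6) gives $h_j^k\le\ell_{k-n}+\ell_{k-n-1}$. ∎

### B. The case $\varrho>1$

**Coordinates.** Let the postponed departure be from node $0$, and let $T$ be its new time. For $j\in\mathbb Z$, choose $B(j)$ with $B(j)-B(j-1)=b_j$, where $B(0)$ is the index of that departure. Put $D(j,i)=d_j^{\,i+B(j)}$, so that $i$ labels the trains. Then $D(0,0)=T$ and $D(j+n,i)=D(j,i+m)$. Every other departure of positive index satisfies
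$$D(j,i)=\max\begin{cases}D(j-1,i)+r_j+\underline w_j,\\(1+x_j)\big(D(j-1,i)+r_j\big)-x_jD(j,i-1),\\D(j+1,i-1)+\underline s_{j+1}.\end{cases}\tag{19}$$
Neither $i$ nor $i+j$ increases in passing from the left side to a term on the right. The postponed departure is represented by the pairs $(en,-em)$, $e\in\mathbb Z$. None of these has both $i<m$ and $i+j<0$. So the departures with $i<m$ and $i+j<0$ do not depend on $T$.

**The followers.** For $p\ge0$, put
$$\tau_p=D(p,0),\qquad E_p=\max_{0\le i<m}\big(D(p-i,i)-\tau_p\big).$$
Each term of this maximum is nonnegative by (2). For $p\ge1$, put $\delta_p=\tau_p-\tau_{p-1}>0$. Let $\hat x,\hat r,\hat w,\hat s$ be the maxima of $x_j,r_j,\underline w_j,\underline s_j$, and define
$$\psi(E)=m\hat s+(1+\hat x)(E+\hat r)+\hat w.$$
For large $T$, (19) gives $E_0\le m\hat s$. Applying (19) successively for $i=1,\dots,m-1$, and using $D(p-i,i-1)\ge\tau_{p-1}$, gives
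$$E_p\le\max\{m\hat s,\ \psi(E_{p-1})-\delta_p\}\qquad(p\ge1).\tag{20}$$

**The leader.** We have $\delta_p\ge x_p(\tau_{p-1}-D(p,-1))$ and $D(p,-1)=D(p-n,m-1)$. For $1\le p\le q$, this last time does not depend on $T$. Choose $M$ at least as large as these $q$ times and the iterate $\psi^{q}(m\hat s)$. Then
$$\delta_p\ge\begin{cases}x_p(T-M),&1\le p\le q,\\x_p(\delta_{p-1}+\dots+\delta_{p-q}-E_{p-q-1}),&p>q.\end{cases}\tag{21}$$

**Induction.** Let $v\neq0$ now be a nonnegative right eigenvector of $K$ for $\varrho$, extended periodically. Thus
$$\varrho v_j=x_jW_j,\qquad W_j=v_{j-1}+\dots+v_{j-q}.$$
If some $W_j$ were zero, then $v_j=0$ and $W_{j+1}=0$, and $v$ would vanish. Hence all $W_j>0$.

Choose $z>1$ and $\varepsilon>0$ with $(1-\varepsilon)\varrho\ge z^q$. Choose $A$ so that $\varepsilon AW_j\ge M$ for all $j$, and $Av_j\ge M$ whenever $v_j>0$. We claim that, for large $T$ and all $p\ge1$,
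$$\delta_p\ge Az^pv_p,\qquad E_p\le M,\qquad E_p\le m\hat s\ \text{ if }v_p>0.$$

For $p\le q$, the first inequality follows from (21) when $T$ is large. For $p>q$, (21) and the induction hypothesis give
$$\delta_p\ge x_p(Az^{p-q}W_p-M)\ge(1-\varepsilon)\varrho Az^{p-q}v_p\ge Az^pv_p.$$

Let $p'<p$ be the last nonnegative index that is $0$ or has $v_{p'}>0$. Then $p-p'\le q$ and $E_{p'}\le m\hat s$. By (20), $\psi(E_{p-1})\le\psi^q(m\hat s)\le M$, so $E_p\le M$. If $v_p>0$, then $\delta_p\ge M$, and (20) gives $E_p\le m\hat s$. This proves the claim.

The times $\tau_p$ therefore grow at least exponentially, and by (6) so do all the $d_j^k$. ∎
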